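\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{A sharp rank-dependent RIP condition of low order for noise-free joint sparse recovery in polynomial time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Huang, Wang, Wang and Zhang showed that $\delta_{k|\I}<k/(4s-k)$ is a sharp condition for recovering block $s$-sparse signals when $2\le k<4s/3$. We determine how far this bound can be raised in the noise-free multiple measurement vector model when the signal has rank at least $r$. For $2\le k\le\frac43(s-\lfloor r/2\rfloor)$ the answer is $k/(4s-2r+2-k)$. Below this value a deterministic polynomial time decoder recovers every such signal. At this value an example defeats all decoders. We assume neither normalized columns nor signals in general position. The running time bound contains a very large absolute constant. We also show that the gain is unavailable to $l_2/l_1$-minimization, to decoders that are uniformly robust to noise, and for general block sensing matrices.
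\end{quote}

{\bf AMS Classification (2020)}: 94A12, 94A15, 90C25, 68Q25

\section{Introduction}

Compressed sensing asks when a structured vector $x$ can be computed from underdetermined data $b=\Phi x$. In the block model, a partition $\I$ splits $x$ into blocks $x[1],\dots,x[l]$, and $x$ is block $s$-sparse if at most $s$ of them are nonzero. The usual decoder is the $l_2/l_1$-minimization
\begin{equation}\label{l21}
\min_x\|x\|_{2,\I}=\sum_{i=1}^l\|x[i]\|_2,\quad\mbox{subject to }\Phi x=b,
\end{equation}
and its guarantees are stated through the following constants of Eldar and Mishali \cite{EM}.

\begin{definition}
The block restricted isometry constant $\delta_{k|\I}$ of $\Phi$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all block $k$-sparse $x$. For blocks of length one it is written $\delta_k$.
\end{definition}

Huang, Wang, Wang and Zhang \cite{HWWZ} proved that (\ref{l21}) recovers all block $s$-sparse signals if
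\begin{equation}\label{old}
\delta_{k|\I}<\frac{k}{4s-k}=\frac{t}{4-t},\qquad k=ts\ge2,\quad t<\frac43 .
\end{equation}
This extends the scalar theorems of Cai and Zhang \cite{CZ13} for $t=1$ and of Zhang and Li \cite{ZL} for $t<4/3$. For $t\ge4/3$ the corresponding bound is $\sqrt{(t-1)/t}$ \cite{CZ14,CL}. The example in \cite{HWWZ} consists of two block $s$-sparse signals with the same data, so no change of decoder improves (\ref{old}). In each of these two signals, however, all nonzero blocks are equal.

This matters in one of the applications named in \cite{HWWZ}, the multiple measurement vector model
\begin{equation}\label{mmv}
B=AX,\qquad A\in\R^{M\times l},\quad X\in\R^{l\times d}.
\end{equation}
Here the blocks are the rows $X[i]$, the sensing matrix is $\Phi=A\otimes I_d$, and $\delta_{k|\I}$ equals the constant $\delta_k$ of $A$. Signals with equal nonzero blocks have rank one. We ask how far (\ref{old}) can be improved for signals of rank $r$, and whether the improvement can be realized efficiently.

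Rank is known to help identifiability. By Chen and Huo \cite{CH} and Davies and Eldar \cite{DE}, all block $s$-sparse signals of rank $r$ are determined by their data exactly when any $2s-r+1$ columns of $A$ are independent. For $r=s$ the MUSIC algorithm reaches this limit, but its exact extension to smaller rank searches through $\binom{l}{s-r}$ sets \cite{DE}. Subspace methods \cite{KLY,LBJ} replace the search by a greedy stage. Kim, Wang, Nguyen and Shim \cite{KWNS} proved greedy recovery under
$\delta_{s+1}<\sqrt r/(\sqrt{s+r/4}+\sqrt{r/4})$,
assuming that $A$ has unit columns and that any $r$ nonzero rows of $X$ are independent. This bound tends to zero with $r/s$, and the extra assumptions make it incomparable with ours in general. The rank aware penalty studied in \cite{PPT} is nonconvex. We know of no published polynomial time guarantee that reaches the limit of identifiability in terms of $\delta_k$ when both $r$ and $s-r$ are unbounded. Our main result gives one.

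\begin{theorem}\label{main}
Let $1\le r\le s\le l$ and $k$ be integers with $2\le k\le\frac43(s-\lfloor r/2\rfloor)$. Suppose that $A\in\R^{M\times l}$ satisfies
\begin{equation}\label{new}
\delta_k<\frac{k}{4s-2r+2-k}.
\end{equation}
Then the deterministic decoder of Section 3, given $A$, $B=AX$, $s$ and $r$, returns $X$ for every block $s$-sparse $X$ of rank at least $r$. It solves at most $c_0l^2$ convex programs, where $c_0$ is an absolute constant, and it runs in polynomial time on rational input.
\end{theorem}

\begin{remark}
Condition (\ref{new}) is (\ref{old}) with $s$ replaced by $s-(r-1)/2$. Up to rounding, the same is true of the range of $k$. All ranks $1\le r\le s$ are covered when $2\le k\le2s/3$. The number of programs does not depend on $k$ or on the gap in (\ref{new}).
\end{remark}

\begin{remark}
The central step is an $l_2/l_1$-minimization that also chooses a basis of the data space. For $B$ of full column rank it reads
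\[
\min_{Z,\ C\succ0}\ \|Z\|_{2,\I}-\log\det C,\quad\mbox{subject to }AZ=BC.
\]
The row norms of a solution sum to $\rank B$. In the regime where we need it, we prove that the rows outside the true support contribute at most an absolute constant to this sum (Lemma \ref{mass}). The row norms then either reveal a correct index or give weights for which weighted $l_1$-minimization is exact.
\end{remark}

\begin{remark}
The constant $c_0$ given by our proof is enormous. It comes from a bounded search used when $4\le s-r+1<10^8$. For larger $s-r+1$ at most $(r+1)(l+2)$ programs are solved. The theorem locates the threshold for efficient recovery, and we make no claim about practical speed.
\end{remark}

For $k=s$ the bound $1/3$ of \cite{CZ13,HWWZ} becomes the following. It approaches $1/2$ when $r=s/2$ and $s$ is large.

\begin{corollary}
If $1\le r\le s/2$ and $\delta_s<s/(3s-2r+2)$, then every block $s$-sparse $X$ of rank at least $r$ can be recovered from $AX$ in polynomial time.
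\end{corollary}

The bound (\ref{new}) cannot be raised, whatever the decoder. The example is a simple combination of the matrix in \cite{HWWZ} with the signals in \cite{DE}.

\begin{theorem}\label{sharp}
Let $1\le r\le\min\{s,d\}$ and $2\le k\le2s-r+1\le l$. There are a matrix $A$ with $\delta_k=k/(4s-2r+2-k)$ and distinct block $s$-sparse $X,\tilde X\in\R^{l\times d}$ of rank $r$ with $AX=A\tilde X$.
\end{theorem}

The last theorem shows that a new decoder, exact data and the product structure in (\ref{mmv}) are all needed to pass (\ref{old}). Part (a) is an instance of the rank blindness found in \cite{DE}.

\begin{theorem}\label{limits}
Let $1\le r\le\min\{s,d\}$, $2\le k\le2s\le l$ and $\delta_*=k/(4s-k)$.
\begin{itemize}
\item[(a)] For each $\varepsilon>0$ there is $A$ with $\delta_k<\delta_*+\varepsilon$ for which some block $s$-sparse signal of rank $r$ does not solve (\ref{l21}).
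\item[(b)] There is $A$ with $\delta_k=\delta_*$ such that, for each $\rho>0$, every decoder has error at least $\sqrt s/2$ on some block $s$-sparse signal of rank $r$ with noise at most $\rho$. Error and noise are measured in the Frobenius norm.
\item[(c)] There is a block matrix $\Phi$ with $\delta_{k|\I}=\delta_*$ that maps two distinct block $s$-sparse signals of rank $r$ to the same data.
\end{itemize}
\end{theorem}

Section 2 contains the lemmas, Section 3 the decoder and the proofs of the theorems, and Section 4 the conclusions. The bounded search and the bit complexity are treated in the Appendix.

\section{Auxiliary lemmas}

Throughout this section the hypotheses of Theorem \ref{main} hold, and
\[
m=s-r+1,\qquad n=s+m=2s-r+1.
\]
Thus $2\le k\le\frac43\lfloor n/2\rfloor$ and $\delta_k<k/(2n-k)$. We may assume $l>n$, by replacing $A$ with its direct sum with an identity matrix and adding zero rows to $X$ and $B$. We fix a set $S$ of exactly $s$ indices containing the nonzero rows of $X$. The vector $h_T$ equals $h$ on $T$ and zero elsewhere. ``Largest entries'' always refers to absolute values, and $\|\cdot\|$ is the operator norm.

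Call a symmetric matrix $F$ \emph{$(k,n)$-admissible} if, for some $0<\lambda<k/n$, the form $Q(y)=y^TFy$ satisfies
\begin{equation}\label{adm}
0\le Q(y)\le\lambda\|y\|_2^2\quad\mbox{for all $k$-sparse }y.
\end{equation}
For $\delta_k<\delta<k/(2n-k)$, the matrix $F=I-A^TA/(1+\delta)$ is $(k,n)$-admissible with $\lambda=2\delta/(1+\delta)$, and $Fh=h$ for all $h\in\ker A$.

We use the polytope lemma of Cai and Zhang \cite[Lemma 1.1]{CZ14}.

\begin{lemma}\label{poly}
Let $q$ be a positive integer. If $\|g\|_1\le\tau$ and $\|g\|_\infty\le\tau/q$, then $g$ is a convex combination of $q$-sparse vectors $v$ supported in the support of $g$ with $\|v\|_\infty\le\tau/q$. In particular $\|v\|_2^2\le\tau^2/q$.
\end{lemma}

\begin{lemma}\label{avg}
Let $Q$ satisfy (\ref{adm}) with $k\ge2$. Let $\Pi$ be either a uniformly random subset of given size of a fixed set, or a fixed set with one random element removed according to any law. Then $Q(\E y_\Pi)\le\E Q(y_\Pi)$ for every $y$.
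\end{lemma}

\begin{proof}
In both cases the covariance matrix of the indicator vector of $\Pi$ has zero row sums and off-diagonal entries $-c_{ij}\le0$. So it equals $\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^T$, and
\[
\E Q(y_\Pi)-Q(\E y_\Pi)=\sum_{i<j}c_{ij}\,Q(y_ie_i-y_je_j)\ge0.\qedhere
\]
\end{proof}

For $j=n/2$ the next lemma is the null space inequality behind \cite{ZL,HWWZ}, and its proof uses their method of averaging over sparse pieces. We also need smaller $j$.

\begin{lemma}\label{nsp}
Let $F$ be any $(k,n)$-admissible matrix with $2\le k\le2n/3$, and let $Fh=h\ne0$. If $|T|=j$ and $n/6\le j\le n/2$, then
\[
\sqrt{2n-3j}\,\|h_T\|_2<\|h_{T^c}\|_1 .
\]
\end{lemma}

\begin{proof}
We may take $T$ to carry the $j$ largest entries. Put $x=h_T\neq0$, $g=h_{T^c}$, $c=2n-3j$ and $\tau=\sqrt c\,\|x\|_2$. Then $j\le c\le9j$ and
\begin{equation}\label{eig}
Q(x)+x^TFg=x^TFh=\|x\|_2^2.
\end{equation}
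Suppose that $\|g\|_1\le\tau$. We have $\|g\|_\infty\le\|x\|_2/\sqrt j=\tau/\sqrt{cj}$. For each integer $1\le q\le\sqrt{cj}$, Lemma \ref{poly} therefore gives a random $q$-sparse vector $v$ supported in $T^c$ with $\E v=g$ and $\|v\|_2^2\le c\|x\|_2^2/q$.

First let $j\le3k/4$. Take $q=k-j$, so that $1\le q\le c/3\le\sqrt{cj}$. By (\ref{eig}) and (\ref{adm}),
\[
\frac89\|x\|_2^2=\E\Big[Q\Big(x+\frac v3\Big)-Q\Big(\frac{x-v}3\Big)\Big]<\frac kn\Big(1+\frac c{9q}\Big)\|x\|_2^2 .
\]
This is impossible, since $8nq-k(9q+c)=(2n-3k)(3k-4j)\ge0$.

Now let $j>3k/4$. Take $q\in\{\lfloor k/4\rfloor,\lceil k/4\rceil\}$ and $p=k-q$, so that $q\le p\le j\le\sqrt{cj}$. Put $u=(q/j)v$, with $u=0$ if $q=0$. Let $\Pi$ be an independent uniform $p$-subset of $T$. By (\ref{adm}),
\[
\Big(1-\frac{q^2}{p^2}\Big)Q(x_\Pi)+\frac{2k}p\,x_\Pi^TFu
=Q(x_\Pi+u)-Q\Big(\frac qpx_\Pi-u\Big)\le\lambda\big(\|x_\Pi\|_2^2+\|u\|_2^2\big).
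\]
Lemma \ref{avg} gives $\E Q(x_\Pi)\ge(p/j)^2Q(x)$. Taking expectations and multiplying by $j^2$ yields
\[
k\big[(k-2q)Q(x)+2q\,x^TFg\big]\le\lambda\big[(k-q)j+qc\big]\|x\|_2^2 .
\]
Both sides are affine in $q$, so the inequality also holds at $q=k/4$. By (\ref{eig}) it then says $k^2/2\le\lambda kn/2$, contrary to $\lambda<k/n$.
\end{proof}

Weighting the $l_1$ norm by support information is a standard device; see \cite{FMSY}. The next lemma says how much information suffices here. Call $\omega\in[0,1]^l$ \emph{good} if
\[
\sum_{i\in S}\omega_i-\sum_{i\notin S}\omega_i\ge r-1 .
\]

\begin{lemma}\label{weights}
Any $n$ columns of $A$ are independent, $\rank B\ge r$, and $X$ is the only block $s$-sparse solution of $AW=B$. If $\omega$ is good, then $X$ is the unique solution of the linear program
\begin{equation}\label{wl1}
\min_W\sum_i(1-\omega_i)\|W[i]\|_1,\quad\mbox{subject to }AW=B.
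\end{equation}
\end{lemma}

\begin{proof}
Let $0\ne h\in\ker A$, and let $\sigma(j)$ be the sum of the $j$ largest numbers $|h_i|$. We claim that
\begin{equation}\label{half}
\sigma(\lfloor n/2\rfloor)+\sigma(\lceil n/2\rceil)<\|h\|_1 .
\end{equation}
For even $n$ this follows from Lemma \ref{nsp} with $j=n/2$ and the Cauchy--Schwarz inequality.

For odd $n$, let $o$ be the position of the $\frac{n+1}2$-th largest entry. Note that $F_{oo}\le\lambda<1$. On the other coordinates define $F'_{ij}=F_{ij}+F_{io}F_{oj}/(1-F_{oo})$. Eliminating $h_o$ from $Fh=h$ shows that $F'$ fixes the restriction of $h$, and
\[
y^TF'y=\max_{a\in\R}\,[Q(y+ae_o)-a^2].
\]
Let $y$ be supported in a $k$-set $\Lambda$ not containing $o$. Then $y^TF'y\ge Q(y)\ge0$. Form $\Pi$ from $\Lambda\cup\{o\}$ by removing $o$ with probability $1-\lambda$ and each other element with probability $\lambda/k$. Lemma \ref{avg}, applied to $y/(1-\lambda/k)+ae_o/\lambda$, and (\ref{adm}) give
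\[
Q(y+ae_o)\le\frac{\lambda}{1-\lambda/k}\|y\|_2^2+a^2 .
\]
Since $\lambda/(1-\lambda/k)<k/(n-1)$, the matrix $F'$ is $(k,n-1)$-admissible. Also $k\le2(n-1)/3$. Lemma \ref{nsp} for $F'$ with $j=(n-1)/2$ now gives (\ref{half}).

The sequence $\sigma$ is concave, so (\ref{half}) implies $\sigma(n)<\|h\|_1$ and $\sigma(m)+\sigma(s)<\|h\|_1$. By the first inequality any $n$ columns are independent, and hence $\rank B=\rank X\ge r$. Uniqueness follows as in \cite{CH}. If a second solution were supported in an $s$-set $\tilde S$, the columns in $S\cup\tilde S$ would be dependent and so would span at least $n$ dimensions. The spans of the columns in $S$ and in $\tilde S$ would then meet in dimension at most $2s-n=r-1$, although both contain $\ran B$.

Finally, let $\omega$ be good. The coefficients on the left below lie in $[0,1]$ and sum to at most $m$, so
\[
\sum_{i\in S}(1-\omega_i)|h_i|+\sum_{i\notin S}\omega_i|h_i|\le\sigma(m)<\|h\|_1-\sigma(s)\le\|h_{S^c}\|_1 .
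\]
Thus $\sum_{i\in S}(1-\omega_i)|h_i|<\sum_{i\notin S}(1-\omega_i)|h_i|$. Adding $h$ to a column of $X$ therefore strictly increases the cost of that column in (\ref{wl1}).
\end{proof}

It remains to find a good $\omega$. For this we need a quadratic form of Lemma \ref{nsp} in which some coordinates are ignored.

\begin{lemma}\label{quad}
Let $0\ne h\in\ker A$, and let $\Gamma,T,R$ be disjoint sets with $n/3\le2|T|+|\Gamma|\le n-1$. If $D=2(n-|\Gamma|)-3|T|-|R|-1$ is positive, then
\[
D\big(\|h_T\|_2^2-\|h_R\|_2^2\big)<\|h_{(\Gamma\cup T\cup R)^c}\|_1^2 .
\]
\end{lemma}

\begin{proof}
Denote the right side by $\tau^2$. Add the positions of the $\lceil|\Gamma|/2\rceil$ largest entries in $\Gamma$ to $T$, and the rest of $\Gamma$ to $R$. Call the new sets $T_1$ and $R_1$. Then $n/6\le|T_1|\le n/2$ and $2n-3|T_1|\ge D+|R_1|$. By Lemma \ref{nsp} and Cauchy--Schwarz,
\[
(D+|R_1|)\|h_{T_1}\|_2^2<\big(\sqrt{|R_1|}\,\|h_{R_1}\|_2+\tau\big)^2\le(D+|R_1|)\big(\|h_{R_1}\|_2^2+\tau^2/D\big).
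\]
To finish, note that $\|h_T\|_2^2-\|h_R\|_2^2\le\|h_{T_1}\|_2^2-\|h_{R_1}\|_2^2$.
\end{proof}

The decoder keeps a set $\Gamma$ of fewer than $r$ selected indices and works with a \emph{reduced problem}. Put $r'=r-|\Gamma|$. Let $P$ be the orthogonal projection whose kernel is spanned by the columns of $A$ in $\Gamma$. Let $A'$ consist of the columns of $PA$ outside $\Gamma$, with their original indices. Since $\rank PB\ge r'$, we can form $B'$ from $r'$ independent columns of $PB$. Then $B'=A'X'$, where $X'$ consists of the same columns of $X$ with the rows in $\Gamma$ deleted, and $\rank X'=r'$. The kernel of $A'$ consists of the restrictions of vectors in $\ker A$ to $\Gamma^c$. If $\Gamma\subset S$, then $X'$ is supported in
\[
S'=S\setminus\Gamma,\qquad s'=|S'|=m+r'-1,\qquad n-|\Gamma|=s'+m .
\]

\begin{lemma}\label{four}
Let $m\ge4$, $\Gamma\subset S$, $0\ne h\in\ker A'$ and $\tau=\|h_{S^c}\|_1$. Let $a$ be the $\lceil s'/2\rceil$-th largest of the numbers $h_i^2$, $i\in S'$. Then
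\begin{align}
(2m-4)h_j^2&<(\tau-|h_j|)^2\qquad(j\notin S),\label{N1}\\
m(m-2)\|h_{S'}\|_2^2&\le s'\tau^2,\label{N2}\\
(2m-2)\sum_{i\in S'}|h_i^2-a|&\le\tau^2.\label{N3}
\end{align}
If moreover $2\le r'\le m+1$, $T\subset S'$ and $|T|=m$, then
\begin{equation}\label{N4}
\sqrt{1+1/m}\,\|h_T\|_1\le\|h-h_T\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Extend $h$ to a vector in $\ker A$ and apply Lemma \ref{quad}, noting that $n/2\le s\le n-4$.

For (\ref{N1}), use the three sets $S$, $\{j\}$, $\emptyset$. Then $D=2m-4$.

For (\ref{N2}) and (\ref{N3}), let $T$ carry the $p$ largest entries in $S'$ and let $R=S'\setminus T$, so that $D=s'+2m-2p-1$. The choice $p=\lfloor(s'+m-1)/2\rfloor$ gives $2p+|\Gamma|\in\{n-2,n-1\}$, $D\ge m$, and
\[
\|h_T\|_2^2-\|h_R\|_2^2\ge\frac{2p-s'}{s'}\|h_{S'}\|_2^2\ge\frac{m-2}{s'}\|h_{S'}\|_2^2 .
\]
The choice $p=\lceil s'/2\rceil$ gives $2p+|\Gamma|\in\{s,s+1\}$, $D\ge2m-2$, and $\|h_T\|_2^2-\|h_R\|_2^2\ge\sum_{i\in S'}|h_i^2-a|$.

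For (\ref{N4}), take $R=\emptyset$. Then $2m+|\Gamma|=n-r'+1\in[s,n-1]$ and $D=m+2r'-3\ge m+1$. Now use $\|h_T\|_1^2\le m\|h_T\|_2^2$.
\end{proof}

When the reduced rank is large, linear programs find a correct index. Programs of this form were used to find sparse vectors in a subspace in \cite{SWW,DH}.

\begin{lemma}\label{greedy}
Let $m\ge4$, $\Gamma\subset S$ and $r'\ge m+2$. For $i\notin\Gamma$ put
\[
\pi_i=\min\{\|z\|_1-1:\ z_i=1,\ A'z\in\ran B'\},
\]
with $\pi_i=\infty$ if there is no such $z$. Then every index minimizing $\pi_i$ lies in $S'$.
\end{lemma}

\begin{proof}
The orthogonal projection $K$ onto $\ran X'$ has trace $r'$, so $K_{ii}\ge r'/s'$ for some $i\in S'$. The vector $z=Ke_i/K_{ii}$ is feasible, is supported in $S'$, and has $\|z\|_2^2\le s'/r'$. Hence
\[
\pi_i^2\le(s'-1)\Big(\frac{s'}{r'}-1\Big)=(m-1)\Big(1+\frac{m-2}{r'}\Big)\le\frac{2m(m-1)}{m+2}\le2m-4 .
\]
For $j\notin S$, any feasible $z$ agrees outside $S$ with a vector of $\ker A'$. So $\pi_j^2>2m-4$ by (\ref{N1}).
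\end{proof}

For smaller rank we use the convex program
\begin{equation}\label{det}
\min_{Z,\ C\succ0}\ \|Z\|_{2,\I}-\log\det C,\quad\mbox{subject to }A'Z=B'C,
\end{equation}
where $C$ is a symmetric $r'\times r'$ matrix. It is feasible. Its minimum is attained, because $B'$ is injective and so $\|C\|$ is at most a fixed multiple of $\|Z\|_{2,\I}$. From now on $(Z,C)$ is any feasible pair whose value is within $\epsilon=10^{-5}$ of the minimum. Write $Z[i]=w_iu_i$ with $w_i\ge0$ and unit vectors $u_i\in\R^{r'}$. The first assertion below is Lewis's determinant argument \cite{Lew}. At an exact minimum the $w_i$ are the $l_1$ Lewis weights of $Z$ in the sense of \cite{CP}.

\begin{lemma}\label{lewis}
For any $\Gamma$, the matrix $J=\sum_iw_iu_iu_i^T$ satisfies $0.99I\preceq J\preceq1.01I$. In particular $0.99r'\le\sum_iw_i\le1.01r'$. If $\|\xi\|_2=1$ and $A'z=B'C\xi$, then $\|z\|_1\ge1/2$.
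\end{lemma}

\begin{proof}
We may compare $(Z,C)$ with any pair satisfying the linear constraint whose second matrix is invertible, using $|\det|$ in the objective. Indeed, right multiplication by a suitable orthogonal matrix makes that matrix positive definite and preserves row norms.

Let $\|\xi\|_2=1$ and $\mu=\xi^TJ\xi$. We have $\mu>0$, since $Z$ is injective. Put $G=I+(\mu^{-1/2}-1)\xi\xi^T$. Then $\|Gu_i\|_2\le1+\frac12(\mu^{-1}-1)\langle u_i,\xi\rangle^2$. Comparison with $(ZG,CG)$ gives $\mu-1-\log\mu\le2\epsilon$, and this forces $|\mu-1|\le0.01$. Comparison with $(Z+z\xi^T,\,C(I+\xi\xi^T))$ gives $\|z\|_1\ge\log2-\epsilon$.
\end{proof}

Below, $\gamma$ is a standard normal variable. The next estimate is standard.

\begin{lemma}\label{var}
Let $\xi$ be a standard Gaussian vector and $\psi$ an even function with $\E\psi(\gamma)^2<\infty$. For unit vectors $v_i$ and $c_i\ge0$ put $\Sigma=\sum_ic_iv_iv_i^T$. Then
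\[
\Var\sum_ic_i\psi(\langle v_i,\xi\rangle)\le\|\Sigma\|\,\tr(\Sigma)\,\Var\psi(\gamma).
\]
\end{lemma}

\begin{proof}
The Hermite expansion of $\psi$ has only even degrees. So the covariance of $\psi(\langle v_i,\xi\rangle)$ and $\psi(\langle v_j,\xi\rangle)$ is at most $\langle v_i,v_j\rangle^2\Var\psi(\gamma)$. Finally $\sum_{i,j}c_ic_j\langle v_i,v_j\rangle^2=\tr\Sigma^2\le\|\Sigma\|\tr\Sigma$.
\end{proof}

We come to the main estimate. If much weight lay outside $S$, a random combination of the columns of the error would be a null vector with a Gaussian profile on $S'$. Such a profile is too uneven for (\ref{N3}).

\begin{lemma}\label{mass}
Let $m\ge10^8$, $\Gamma\subset S$ and $3\le r'\le m+1$. Put $\eta=\sum_{i\notin S}w_i$. Then
\[
\eta\le10^5,\qquad \sum_{i\in S'}w_i-\eta\ge\frac{r'}4,\qquad \max_{j\notin S}w_j\le\frac14 .
\]
\end{lemma}

\begin{proof}
Note that $s'\le2m$. The columns of $H=Z-X'C$ lie in $\ker A'$, and $H[i]=Z[i]$ for $i\notin S$. Let $\alpha$ and $\beta$ be the operator and Frobenius norms of the submatrix of $H$ with rows in $S'$. Since $(X'C,C)$ is feasible, $\|Z\|_{2,\I}\le\|X'C\|_{2,\I}+\epsilon$. Hence
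\begin{equation}\label{cone}
\eta-\epsilon\le\sum_{i\in S'}\|H[i]\|_2\le\sqrt{s'}\,\beta .
\end{equation}
For $\xi\in\R^{r'}$ let $h=H\xi$, and let $\tau$ and $a$ be as in Lemma \ref{four}. Inequalities (\ref{N2}) and (\ref{N3}) also hold if $h=0$. We have $\tau=\sum_{i\notin S}w_i|\langle u_i,\xi\rangle|$. By Cauchy--Schwarz and Lemma \ref{lewis},
\begin{equation}\label{lip}
\tau^2\le1.01\,\eta\,\|\xi\|_2^2\quad\mbox{for every }\xi .
\end{equation}
For standard Gaussian $\xi$, Lemmas \ref{lewis} and \ref{var} give
\begin{equation}\label{mom}
\E\tau^2\le\frac2\pi\eta^2+1.01\Big(1-\frac2\pi\Big)\eta\le0.637\eta^2+0.368\eta .
\end{equation}

Suppose that $\eta>10^5$. By (\ref{cone}), $\beta^2\ge0.999\eta^2/(2m)$. By (\ref{N2}) and (\ref{lip}), $\alpha^2\le2.02\eta/(m-2)$. So $\alpha^2/\beta^2\le4.1/\eta$, and $\alpha\le0.0065\beta$. Let
\[
U=\Big\{i\in S':\|H[i]\|_2^2\ge\frac{\beta^2}{12s'}\Big\},\qquad\mbox{so that}\qquad\sum_{i\in U}\|H[i]\|_2^2\ge\frac{11}{12}\beta^2 .
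\]
Let $\theta<0.68$ be the median of $|\gamma|$, and let $\psi(x)=\operatorname{sign}(|x|-\theta)$. Then $\psi(\gamma)$ has mean $0$ and variance $1$. The normal density decreases on $[0,\theta]$, so
\[
\E\,\psi(\gamma)\gamma^2=1-\E\big[\gamma^2\,\big|\,|\gamma|<\theta\big]\ge1-\theta^2/3\ge0.84 .
\]
With $\psi_i=\psi(h_i/\|H[i]\|_2)$ we obtain $\E\sum_{i\in U}\psi_ih_i^2\ge0.77\beta^2$.

Next, Lemma \ref{var} for the normalized rows in $U$ gives
\[
\E\Big(\sum_{i\in U}\psi_i\Big)^2\le\frac{12s'\alpha^2}{\beta^2}\,s' .
\]
Also $0\le a\le2\|h_{S'}\|_2^2/s'$ and $\E\|h_{S'}\|_2^4\le3\beta^4$, so $\E a^2\le12\beta^4/s'^2$. By Cauchy--Schwarz, $\E|a\sum_{i\in U}\psi_i|\le12\alpha\beta\le0.078\beta^2$. Therefore
\[
\E\sum_{i\in S'}|h_i^2-a|\ge\E\sum_{i\in U}\psi_i(h_i^2-a)\ge0.69\beta^2\ge0.68\,\frac{\eta^2}{2m}.
\]
By (\ref{N3}) and (\ref{mom}), the left side is at most $0.64\,\eta^2/(2m)$. This contradiction proves $\eta\le10^5$.

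We now show that $\eta\le0.37r'$. If $r'>m/100$, then $r'>10^6$ and this is clear. If $r'\le m/100$, then $s'^2/(m(m-2))\le1.021$. We may assume $\eta\ge1$. By (\ref{cone}), the expectation of (\ref{N2}), and (\ref{mom}),
\[
(\eta-\epsilon)^2\le s'\beta^2\le1.021\,\E\tau^2\le0.651\eta^2+0.376\eta .
\]
Hence $\eta\le1.1\le0.37r'$. In both cases $\sum_{i\in S'}w_i-\eta\ge0.99r'-2\eta\ge r'/4$.

Finally, let $j\notin S$ with $w_j>0$, and take $\xi=u_j$. Then $h_j=w_j$. By (\ref{N1}) and (\ref{lip}), $(2m-4)w_j^2\le1.01\cdot10^5$, so $w_j\le1/4$.
\end{proof}

The last lemma handles bounded $m$. It is proved in the Appendix.

\begin{lemma}\label{list}
Let $m\ge4$ and $2\le r'\le m+1$. There is a number $c(m)$, depending only on $m$, with the following property. For any $\Gamma$, at most $c(m)$ linear programs produce from $(Z,C)$ a set $L(\Gamma)\subset\Gamma^c$ of at most $c(m)$ indices. If $\Gamma\subset S$, then $L(\Gamma)$ meets $S'$.
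\end{lemma}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{main}.}
To \emph{test} a vector $\omega$ means to solve (\ref{wl1}), and to stop and return the solution if it is block $s$-sparse. To test a set means to test its indicator vector. By Lemma \ref{weights}, a test never returns anything but $X$, and it does return $X$ when $\omega$ is good. Every subset of $S$ with at least $r-1$ elements is good.

The decoder first tests the empty set, which settles the case $r=1$. For $r\ge2$ it continues as follows.

\begin{enumerate}
\item If $m\le3$, run through all choices of at most two columns of $A$. For each, test the set of indices of all columns lying in the span of the chosen ones and $\ran B$.
\item If $m\ge4$, start with $\Gamma=\emptyset$. While $r'\ge m+2$, add to $\Gamma$ an index minimizing $\pi_i$. Then go to step 3 or step 4.
\item If $m\ge10^8$, repeat the following while $r'\ge3$. Solve (\ref{det}) to accuracy $\epsilon$, and let $i_*$ maximize $w_i$. Test
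\[
\omega_i=1\quad(i\in\Gamma),\qquad\omega_i=w_i/w_{i_*}\quad(i\notin\Gamma),
\]
and add $i_*$ to $\Gamma$. Once $r'=2$, test $\Gamma\cup\{i\}$ for every $i\notin\Gamma$.
\item If $m<10^8$, branch from $\Gamma$ to all sets $\Gamma\cup\{i\}$ with $i\in L(\Gamma)$. Continue each branch until $r'=1$, and test the sets reached.
\end{enumerate}

Step 1 is the reduced search of \cite{DE}. The space $\ran B$ has codimension at most $m-1\le2$ in the span of the columns in $S$, so one of the choices gives exactly this span. No other column lies in it, because any $s+1\le n$ columns are independent. Hence $S$ is tested.

In step 2, Lemma \ref{greedy} keeps $\Gamma\subset S$. The step ends with $2\le r'\le m+1$.

Consider a round of step 3 that begins with $\Gamma\subset S$. If $i_*\in S$, the inclusion is preserved. If $i_*\notin S$, then Lemma \ref{mass} gives $w_{i_*}\le1/4$ and
\begin{equation}\label{slack}
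\sum_{i\in S}\omega_i-\sum_{i\notin S}\omega_i\ge|\Gamma|+\frac{r'/4}{w_{i_*}}\ge r .
\end{equation}
So $\omega$ is good and the decoder stops. If it reaches $r'=2$ without stopping, then $\Gamma$ is a subset of $S$ of size $r-2$, and one of the final tests is good.

In step 4, Lemma \ref{list} shows that some branch stays inside $S$. That branch ends with a good set.

Thus $X$ is returned in all cases. Step 1 uses $O(l^2)$ programs, step 2 at most $rl$, and step 3 at most $2r+l$. The tree in step 4 has depth at most $m$ and degree at most $c(m)$, where $m<10^8$, so this step uses a bounded number of programs. The bit complexity is checked in the Appendix. \qed

\medskip
Corollary 1.1 is the case $k=s$, which is allowed because $r\le s/2$.

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp}.}
Let $m=s-r+1$, $n=s+m$ and $\delta=k/(2n-k)$. Put $g=e_1+\dots+e_n$ and
\begin{equation}\label{ex}
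A=\sqrt{1+\delta}\,\Big(I-\frac{gg^T}{\|g\|_2^2}\Big).
\end{equation}
For a $k$-sparse unit vector $y$ we have $\|Ay\|_2^2=(1+\delta)(1-\langle g,y\rangle^2/n)$. Here $0\le\langle g,y\rangle^2\le k$, and the value $k$ is attained. Since $(1+\delta)(1-k/n)=1-\delta$, we get $\delta_k=\delta$. Define two matrices by their columns:
\begin{align*}
X&=[\,e_1+\dots+e_s,\ e_{m+1},\dots,e_s,\ 0,\dots,0\,],\\
\tilde X&=[\,-e_{s+1}-\dots-e_n,\ e_{m+1},\dots,e_s,\ 0,\dots,0\,].
\end{align*}
Each has rank $r$ and $s$ nonzero rows. They differ by $g$ in the first column, and $Ag=0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{limits}.}
Use (\ref{ex}) with $n=2s$ and $\delta=\delta_*$. Let $X_0$ have first column $g_{\{1,\dots,s\}}$, let $\tilde X_0$ have first column $-g_{\{s+1,\dots,2s\}}$, and let their other columns be zero. Then $AX_0=A\tilde X_0$. Each of the two is a limit of matrices of rank $r$ with the same nonzero rows.

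(a) Increase the first $s$ entries of $g$ slightly, and define $A$, $X_0$, $\tilde X_0$ by the same formulas. By continuity $\delta_k<\delta_*+\varepsilon$, and now $\|\tilde X_0\|_{2,\I}<\|X_0\|_{2,\I}$. For $X$ of rank $r$ close to $X_0$, the matrix $X-X_0+\tilde X_0$ has the same data and a smaller norm.

(b) We have $\|X_0-\tilde X_0\|_F=\sqrt{2s}$. The output of the decoder on the data $AX_0$ is therefore at distance at least $\sqrt{s/2}$ from one of the two matrices. A block $s$-sparse signal of rank $r$ close enough to that matrix produces these data with noise at most $\rho$, and it is at distance at least $\sqrt s/2$ from the output.

(c) Let $\Phi=(A\otimes I_d)\operatorname{diag}(O_1,\dots,O_l)$ with orthogonal matrices $O_i$. Then $\delta_{k|\I}=\delta_*$, and the signals with blocks $O_i^TX_0[i]$ and $O_i^T\tilde X_0[i]$ have the same data. Their supports are disjoint, so the $O_i$ can be chosen to give both rank $r$. \qed

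\section{Conclusions}

In the noise-free multiple measurement vector model, each unit of rank beyond the first lowers the effective sparsity in the condition of \cite{HWWZ} by one half. For orders $2\le k\le\frac43(s-\lfloor r/2\rfloor)$, the resulting bound $k/(4s-2r+2-k)$ is the threshold both for identifiability and for polynomial time recovery. We have not determined the polynomial time threshold at higher orders. Two other questions remain: to bring the constants in Lemma \ref{mass} down to a practical size, and to prove noisy error bounds. By Theorem \ref{limits}(b), such bounds must depend on more than the rank, for instance on the $r$-th singular value of the signal.

\bigskip
\noindent{\bf Appendix}

\medskip
\noindent\textbf{Proof of Lemma \ref{list}.}
Put $\zeta=1/(20m^2)$. Let $\mathcal G$ be the set of points of $[-1,1]^{r'}$ whose coordinates are multiples of $\zeta/(2r'^2)$. For each $\xi\in\mathcal G$ compute a minimizer $z^\xi$ of $\|z\|_1$ subject to $A'z=B'C\xi$. Let $L(\Gamma)$ be the set of $i$ with $|z^\xi_i|\ge\zeta$ for some $\xi\in\mathcal G$. By Lemma \ref{lewis}, $\|Z\xi\|_1\le2r'^2\|\xi\|_\infty$ for all $\xi$. Hence $\|z^\xi\|_1\le2r'^2$, and both $|\mathcal G|$ and $|L(\Gamma)|$ are bounded in terms of $m$.

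Let $\Gamma\subset S$, and choose $T\subset S'$ with $|T|=m$. Since $|S'\setminus T|=r'-1$, there is a unit vector $\xi_0$ for which $v=X'C\xi_0$ is supported in $T$. Lemma \ref{lewis} gives $\|v\|_1\ge1/2$. Round $\xi_0$ towards zero to a point $\xi\in\mathcal G$, and put $y=Z(\xi-\xi_0)$, so that $\|y\|_1\le\zeta$. The vector $v+y$ is feasible for $\xi$. Hence $\|z^\xi\|_1\le\|v\|_1+\zeta$ and $h=z^\xi-v-y\in\ker A'$.

If $L(\Gamma)$ missed $T$, we would have
\[
\|h_T\|_1\ge\|v\|_1-(m+1)\zeta,\qquad\|h-h_T\|_1\le\|v\|_1+2\zeta .
\]
As $\sqrt{1+1/m}\ge1+1/(3m)$, inequality (\ref{N4}) would give $\|v\|_1/(3m)\le(2m+4)\zeta\le3m\zeta$. Then $\|v\|_1\le9/20$, a contradiction. \qed

\medskip
\noindent\textbf{Bit complexity.}
Let $A$ and $B$ be rational. Each reduced problem is computed directly from $A$, $B$ and $\Gamma$, so it has polynomial bit length. Linear programs are solved exactly in polynomial time \cite{GLS}.

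For (\ref{det}), compute a rational $Z_0$ with $A'Z_0=B'$. At an exact minimum, Lemma \ref{lewis} gives $\|Z\|_{2,\I}\le1.01r'$ and $\|Z_0C\xi\|_1\ge1/2$ for all unit vectors $\xi$. Together with $B'C=A'Z$, this places the eigenvalues of $C$ in $[2^{-b},2^b]$, where $b$ is polynomial in the input length. We may thus restrict (\ref{det}) to a convex body in the rational subspace $\{A'Z=B'C\}$ whose inner and outer radii, and the Lipschitz constant of the objective on it, have logarithms of polynomial size. The ellipsoid method \cite{GLS}, run in rational coordinates on this subspace, returns an exactly feasible $\epsilon$-optimal pair in polynomial time.

The index $i_*$ is found from the rational numbers $w_i^2$. By (\ref{slack}), a good $\omega$ needed in step 3 remains good when each entry is rounded within $[0,1]$ to accuracy $1/l$.

\begin{thebibliography}{99}
\bibitem{CZ13} T. T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, Appl. Comput. Harmon. Anal. 35 (2013).
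\bibitem{CZ14} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{CH} J. Chen and X. Huo, Theoretical results on sparse representations of multiple-measurement vectors, IEEE Trans. Signal Process. 54 (2006).
\bibitem{CL} W. Chen and Y. Li, The high order block RIP condition for signal recovery, arXiv:1610.06294.
\bibitem{CP} M. B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, Proc. STOC, 2015.
\bibitem{DE} M. E. Davies and Y. C. Eldar, Rank awareness in joint sparse recovery, IEEE Trans. Inform. Theory 58 (2012); arXiv:1004.4529.
\bibitem{DH} L. Demanet and P. Hand, Scaling law for recovering the sparsest element in a subspace, Inf. Inference 3 (2014).
\bibitem{EM} Y. C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inform. Theory 55 (2009).
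\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab and \"O. Y{\i}lmaz, Recovering compressively sampled signals using partial support information, IEEE Trans. Inform. Theory 58 (2012).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
\bibitem{HWWZ} J. Huang, J. Wang, W. Wang and F. Zhang, A sharp sufficient condition of block signal recovery via $l_2/l_1$-minimization, arXiv:1710.11125.
\bibitem{KLY} J. M. Kim, O. K. Lee and J. C. Ye, Compressive MUSIC: revisiting the link between compressive sensing and array signal processing, IEEE Trans. Inform. Theory 58 (2012).
\bibitem{KWNS} J. Kim, J. Wang, L. T. Nguyen and B. Shim, Joint sparse recovery using signal space matching pursuit, arXiv:1912.12804.
\bibitem{LBJ} K. Lee, Y. Bresler and M. Junge, Subspace methods for joint sparse recovery, IEEE Trans. Inform. Theory 58 (2012).
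\bibitem{Lew} D. R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978).
\bibitem{PPT} A. Petrosyan, K. Pieper and H. Tran, Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis, arXiv:2311.12282.
\bibitem{SWW} D. A. Spielman, H. Wang and J. Wright, Exact recovery of sparsely-used dictionaries, Proc. COLT, 2012.
\bibitem{ZL} R. Zhang and S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<\frac43)$, IEEE Trans. Inform. Theory 64 (2018).
\end{thebibliography}

\end{document}
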